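# On the Independencies Hidden in a Probabilistic Logic Program with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückschloß and Weitkämper showed that d-separation finds all conditional independencies of a positive probabilistic logic program whose ground graph is singly connected. This excludes programs that ground to a recursion, as well as programs in which two events are linked in more than one way.

We extend their theorem to arbitrary ground graphs. First, we give a polynomial-time independence oracle that is correct for all positive programs. We then prove it complete if the recursion is linear and every variable on a cycle has a probabilistic fact of its own. Only the probabilities of these facts have to avoid an algebraic hypersurface. All other parameters are arbitrary and may be shared. For acyclic programs the oracle agrees with d-separation, and for singly connected graphs we recover the earlier theorem in full. Finally, we show that our hypotheses cannot be dropped, and we determine the acyclic graphs on which d-separation is generically complete without any assumption on facts.

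## 1 Introduction

Under the distribution semantics [11], a probabilistic logic program keeps each ground clause with a given probability and evaluates the clauses that remain. Some conditional independencies of the resulting distribution can be read off from the clauses alone. Rückschloß and Weitkämper [10] compute such independencies by applying d-separation to the ground graph. They prove that none is missed if the program is positive and its ground graph is singly connected, and they ask for completeness results on larger fragments. Such results also matter for causal reasoning: Wurm, Rückschloß and Weitkämper [15] have to assume faithfulness when they verify the causal order of a learned program.

Even the familiar smokers program (see [3]) lies outside the known fragment.

**Example 1.** A database lists persons, a symmetric relation $friend/2$ and the sources of stress $stressor/2$ of each person. People may smoke because of stress or because a friend smokes:

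$$\_ :: smokes(X) \leftarrow stressor(X,Y). \tag{RC1}$$

$$\_ :: smokes(X) \leftarrow friend(X,Y),\ smokes(Y). \tag{RC2}$$

We may also record an individual inclination to smoke, by one clause for each person:

$$\_ :: smokes(ann). \qquad \_ :: smokes(bob). \qquad \dots \tag{RC3}$$

We would like to know whether Ann's habit tells us anything about Bob's once we know the habits of some other people. Every friendship creates a directed cycle in the ground graph, and all friendships share the probability of (RC2).

Our main result, Theorem 2, answers such questions for every friendship network, for all probabilities of (RC1) and (RC2), and for almost all probabilities in (RC3). If (RC3) is absent, Corollary 1 answers them for all parameters and almost all numbers of stressors. The proofs are given in the appendix.

## 2 On the Independencies Hidden in a Cyclic Causal Structure

Let $G$ be a finite directed graph without self-loops. An edge $u\to v$ has **tail** $u$. A **path** has distinct nodes and may traverse edges in either direction, unless it is called directed. The same convention applies to **cycles**, and two opposite edges form a cycle. The graph is **acyclic** if it has no directed cycle, and **singly connected** if it has no cycle at all. Every node counts as its own ancestor. Two nodes lie in the same **strong component** if each is an ancestor of the other.

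A **query** $(A,B,\mathbf Z)$ consists of a set $\mathbf Z$ of observed nodes and two distinct nodes $A,B\notin\mathbf Z$. Its **targets** are the nodes in $\mathbf T:=\{A,B\}\cup\mathbf Z$. For graphs with directed cycles, Forré and Mooij [4], building on Spirtes [13], replace d-separation by the following notion.

**Definition 1 (σ-Separation).** An edge is **open** if its tail is not in $\mathbf Z$ or if its ends lie in the same strong component. A path is **σ-connecting** if all its edges are open and each of its colliders $\to C\leftarrow$ is an ancestor of a node in $\mathbf Z$. If no such path joins $A$ and $B$, then $\mathbf Z$ **σ-separates** them.

On acyclic graphs this is d-separation. Now let the nodes be Boolean random variables with distribution $\pi$. For a value $z$ of $\mathbf Z$, consider the $2\times2$ matrix

$$M_z(a,b):=\pi(A=a,\ B=b,\ \mathbf Z=z).$$

Then $A$ and $B$ are independent given $\mathbf Z$ if and only if $\det M_z=0$ for every $z$.

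**Definition 2 (Faithfulness).** The distribution $\pi$ is **faithful** to $G$ if, for every query, conditional independence is equivalent to σ-separation.

Meek [7] proves that almost all discrete Bayesian networks on a given acyclic graph are faithful. Programs with shared parameters typically form a null set of such networks, so this says nothing about them. Boeken, Forré and Mooij [2] extend Meek's result to parametric families that contain at least one faithful member. For a program, the existence of such a member is the point in question, and Theorem 3 shows that it can fail. Becker, Geiger and Meek [1] prove faithfulness without exceptions for strictly positive binary distributions on undirected trees.

## 3 A Formalism for Recursive Positive Programs

We use the program structures of [10], but drop the assumption of acyclicity. The random part of a **positive program structure** $\mathbf P$ consists of generalized clauses

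$$\_ :: R\leftarrow R_1,\dots,R_m,\ L_1,\dots,L_n.$$

The **effect** $R$ and the **causes** $R_i$ are random atoms. The literals $L_j$ form a condition, whose truth is determined by a finite external database $\mathcal E$. A **choice of parameters** gives each generalized clause a probability. Unless stated otherwise, these probabilities lie in $(0,1)$.

**Definition 3 (Grounding).** The **variables** are the ground random atoms. Every instance of a generalized clause whose condition holds yields a **ground clause**. Each ground clause is **switched on** independently, with the probability of its generalized clause. The distribution $\pi$ is the law of the least model of the clauses that are switched on. The **ground graph** has an edge $u\to v$ whenever some ground clause has effect $v$ and cause $u$.

We discard ground clauses whose effect is one of their causes, since they never change the least model. For acyclic programs, Definition 3 agrees with [10]. We call any finite family of such ground clauses a **ground program**. It is **proper** if each variable is the effect of some clause. For acyclic programs, this says exactly that every variable has a probability strictly between zero and one. The result that we extend reads as follows.

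**Theorem 1 (Rückschloß and Weitkämper [10, Theorem 3]).** *A proper grounding of a positive program structure with a singly connected ground graph is faithful to that graph for every choice of parameters.*

We need two further notions.

**Definition 4 (Linear Recursion).** A cause of a ground clause is **recursive** if it lies in the strong component of the effect. A ground program is **linear** if every clause has at most one recursive cause. It is **strictly linear** if a clause with a recursive cause has no other cause.

Every acyclic program is strictly linear, however many causes its clauses have.

**Definition 5 (Private Fact).** A **fact** is a ground clause without causes. It is **private** if it is the only ground instance of its generalized clause.

**Example 2.** Every grounding of Example 1 is strictly linear, and the facts (RC3) are private. A common variant adds a random atom $influences(Y,X)$, defined by a fact, to the body of (RC2). The groundings of this variant are still linear.

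## 4 A Symbolic Calculus for Programs with Cycles

In a recursive program, an ancestor need not have any influence.

**Example 3.** In the variant of Example 2, let Ann and Bob be friends. The ground graph contains the path

$$influences(ann,bob)\to smokes(bob)\to smokes(ann).$$

Nevertheless, its ends are independent, because Ann can influence Bob only if she smokes already.

We therefore remove such clauses before testing for separation.

**Definition 6 (Reduction).** A clause is **idle** for a query if every directed path from its effect to a target contains one of its causes. Paths of length zero are included, and the condition holds if there is no such path. To **reduce** a program, delete idle clauses and update the graph until no idle clause is left. Then delete the variables that are not ancestors of a target.

**Program 1 (Independence Oracle).**

1. Reduce the ground program for the query $(A,B,\mathbf Z)$.
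2. Answer "independent" if $\mathbf Z$ σ-separates $A$ and $B$ in the graph of the reduced program, and "dependent" otherwise.

By Lemma 1 in the appendix, the second step only tests whether $A$ and $B$ are joined by open edges. So the oracle runs in polynomial time in the size of the grounding, and it never reads a probability.

**Proposition 1 (Correctness).** *For every positive ground program, if Program 1 answers "independent", then $A$ and $B$ are independent given $\mathbf Z$.*

Our main result is the converse.

**Theorem 2 (Completeness).** *Let $\mathbf P$ be a positive program structure whose grounding on $\mathcal E$ is proper and linear. Let $F$ be the set of variables that lie on a cycle of the ground graph. Assume that each $v\in F$ has a private fact, and select one for each $v$. Fix arbitrary probabilities in $(0,1)$ for all other generalized clauses.*

*Then there is a non-zero polynomial $f$ such that the following holds whenever the probabilities $t\in(0,1)^F$ of the selected facts satisfy $f(t)\neq0$.*

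1. *For every query, $A$ and $B$ are independent given $\mathbf Z$ if and only if Program 1 says so.*
2. *If the grounding is strictly linear, then its distribution is faithful to the ground graph. In particular, this holds if the grounding is acyclic.*

If the ground graph is singly connected, then $F$ is empty and $f$ is a non-zero constant. This case is Theorem 1, which our proof does not use. For other acyclic graphs, the second assertion shows that the d-separation oracle of [10] is complete for almost all $t$.

The proof views $\det M_z$ as a polynomial and derives a factorization from its vanishing. Miklau and Suciu [8] use this idea to study database queries that are independent for all tuple probabilities. In their setting every probability may vary. Here the probabilities of the rules are fixed, so we also have to exclude factorizations caused by numerical coincidences among them.

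The variation that Theorem 2 requires can also come from the database. In that case all parameters may be shared, and none has to be generic.

**Corollary 1.** *In the situation of Theorem 2, fix any $s\in(0,1)$ and replace the selected fact of each $v\in F$ by $k_v$ facts of probability $s$. Draw the numbers $k_v$ independently and uniformly from $\{1,\dots,N\}$. Then Program 1 errs on a given query with probability at most $2|F|/N$. Hence both assertions of Theorem 2 hold with probability tending to one as $N\to\infty$.*

**Example 4.** Consider only (RC1) and (RC2), with any two probabilities in $(0,1)$ and any friendship network. Here $k_v$ is the number of stressors of a person. As $N$ grows, all but a vanishing fraction of the choices of these numbers yield a faithful distribution.

## 5 Evaluation of the Hypotheses

We first ask how far a condition on the graph alone can take us. Call a cycle **alternating** if it has no segment $u\to v\to w$.

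**Theorem 3 (Graphs That Need No Facts).** *For an acyclic graph $G$, the following are equivalent.*

1. *Every cycle of $G$ is alternating.*
2. *Every proper positive ground program with graph $G$ is faithful for almost all assignments of probabilities to its ground clauses.*

*If they fail, then some proper positive ground program with graph $G$ is unfaithful for every assignment.*

Thus a single non-alternating cycle makes some further hypothesis necessary. Moreover, unless $\mathrm P=\mathrm{NP}$, no efficient oracle is correct and complete once we drop either the facts or the linearity from Theorem 2.

**Theorem 4 (Hardness).** *Deciding conditional independence in proper positive ground programs is coNP-hard under either of the following restrictions:*

1. *the program is acyclic;*
2. *every variable has a fact, and $\mathbf Z=\emptyset$.*

*In both cases, hardness holds on instances whose answer is the same for all clause probabilities in $(0,1)$.*

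Three examples account for the remaining restrictions in Theorem 2.

**Example 5 (Exceptional Values Occur).** Consider (RC2) and (RC3) on a chain of five friends, with variables

$$A\rightleftarrows Z_1\rightleftarrows U\rightleftarrows Z_2\rightleftarrows B.$$

Give (RC2) probability $1/3$ and the fact for $U$ probability $1/4$. The set $\{Z_1,Z_2\}$ does not σ-separate $A$ and $B$.

If some $Z_i$ is false, no derivation passes through it, and $M_z$ has rank one. For $z=(1,1)$, let $e_1$ indicate that $Z_1$ is derivable using only the clauses on $\{A,Z_1\}$, and define $e_2$ likewise on $\{Z_2,B\}$. Given $(e_1,e_2)$, the probabilities that both $Z_i$ hold form the singular matrix

$$\begin{pmatrix}1/36&1/6\\1/6&1\end{pmatrix}.$$

The matrix $M_z$ is the product of this matrix with one matrix for each end of the chain. Hence $A$ and $B$ are independent given $\{Z_1,Z_2\}$.

**Example 6 (The Selected Facts Cannot Share a Parameter).** Give each of the variables $A,B,X',X,Y,Y_0,Y_1,C,C_0,C_1,S_0,S_1,S_2$ a fact of probability $s=1-r$. Add facts of probability $1/2$: one for $C_1$, one for $S_1$ and two for $S_2$. Add the following clauses, also with probability $1/2$:

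$$X'\leftarrow A,\quad X\leftarrow X',\quad C\leftarrow A,\quad C\leftarrow Y,\quad C_0\leftarrow Y_0,\quad C_1\leftarrow Y_1.$$

Put $\mathbf Z:=\{C,C_0,C_1\}$, and abbreviate two conjunctions by $D_1:=XY_0Y_1$ and $D_2:=YS_0S_1S_2$. Finally, add

$$\tfrac13::B\leftarrow D_1,\mathbf Z.\qquad \tfrac13::B\leftarrow D_2,\mathbf Z.\qquad \tfrac14::B\leftarrow D_1,D_2,\mathbf Z.$$

If an observation is false, $B$ depends only on its fact. Otherwise, given its parents, $B$ is false with probability $r\,(1-(D_1+D_2)/3)$.

In the latter case put $h_{ay}:=1-r2^{-a-y}$ and $H_a:=sh_{a1}+rh_{a0}$. Both $Y_a$, and $Y$ given $A=a$, then have conditional probability $\eta_a:=sh_{a1}/H_a$. Since $h_{01}h_{10}-h_{00}h_{11}=r/4$, we get $\eta_0-\eta_1=sr^2/(4H_0H_1)$. So changing $A$ from false to true changes the conditional expectation of $D_1+D_2$ by

$$\frac{r^2}{4}\,\eta_0\eta_1-(\eta_0-\eta_1)\,s\,h_{01}h_{11}=0.$$

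Hence $A$ and $B$ are independent given $\mathbf Z$ for every $s$, although $A\to X'\to X\to B$ is d-connecting.

**Example 7 (Negation Cannot Be Allowed).** Give $A,W,X,B$ private facts, and add $X\leftarrow A,W$ and $B\leftarrow X,\neg W$. Each value of $W$ disables one of these two clauses. So $A$ and $B$ are independent given $W$ for all parameters, although $A\to X\to B$ is d-connecting.

## 6 Conclusion

We have extended the completeness theorem of [10] from singly connected ground graphs to arbitrary ones, including those of linearly recursive programs. The extension requires one generic fact for each variable on a cycle, and it leaves all other parameters unrestricted. Section 5 shows that a hypothesis of this kind is needed as soon as an acyclic ground graph has a non-alternating cycle.

Example 6 uses particular probabilities for its rules. We leave open whether shared facts suffice when the probabilities of the rules are generic as well.

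## Appendix

All programs below are positive and ground. The **clauses of** a set of variables are those whose effect lies in that set.

**Lemma 1.** *The nodes $A$ and $B$ are joined by a σ-connecting path if and only if they are joined by a path of open edges whose nodes are ancestors of targets.*

*Proof.* Every node on a path is an ancestor of a collider or of an end. This gives one direction.

Conversely, call a collider *bad* if it is not an ancestor of $\mathbf Z$. Among the open paths in question, choose one that minimizes the sum of the directed distances from its bad colliders to $\{A,B\}$. Suppose that it has a bad collider $C$. Take a shortest directed path $R$ from $C$ to $\{A,B\}$, say ending in $A$. It avoids $\mathbf Z$, so its edges are open.

Let $x$ be the last node of $R$ on the segment from $C$ to $B$, and let $y$ be the next node of $R$ on the chosen path. Replace the segment between $y$ and $x$ by the corresponding segment of $R$. Then $C$ is no longer a collider. The only possible new collider is $y$, which is closer to $\{A,B\}$ than $C$. This contradicts minimality. ∎

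The next lemma is a probabilistic form of splitting [6].

**Lemma 2.** *Partition the variables into sets $V_1,\dots,V_n$, each a union of strong components. For an assignment $x$, let $\pi_i(x)$ be the probability that $x|_{V_i}$ is the least model of the clauses of $V_i$ when all causes outside $V_i$ take their values from $x$. Then $\pi(x)=\prod_i\pi_i(x)$.*

*Proof.* A least model can be computed one strong component at a time, in topological order. So $x$ is the least model if and only if, on each strong component, it is the least model of the clauses of that component with outside causes read from $x$. The same holds within each $V_i$. Hence the event that $x$ is the least model is the intersection of the $n$ events in the statement. These concern disjoint sets of clauses. ∎

**Lemma 3.** *Reduction does not change the joint distribution of the targets. It preserves linearity, and every remaining variable keeps all its clauses without recursive causes.*

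*Proof.* Fix the clauses that are switched on, and take a derivation tree of minimal size for a true target. No variable repeats along a branch. So for each clause used, the branch from its effect to the root is a directed path to a target that avoids its causes. Thus no idle clause is used, and deleting one changes no target.

Deletions can only shrink strong components, so linearity is preserved. Finally, a directed path from the effect of a clause can only meet recursive causes. Hence a clause without recursive causes is not idle as long as its effect is an ancestor of a target. ∎

*Proof of Proposition 1.* By Lemma 3, we may assume that the program is reduced. Let $V_1$ consist of the nodes joined to $A$ by open edges, and let $V_2$ be its complement. By Lemma 1, $B\in V_2$. Both sets are unions of strong components, and every edge between them has its tail in $\mathbf Z$. For fixed $z$, Lemma 2 therefore writes $\pi(x)$ as a function of $x|_{V_1}$ times a function of $x|_{V_2}$. So $M_z$ has rank at most one. ∎

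Call a directed path $v_0\to\dots\to v_k$ with $k\ge1$ **live** if there are clauses $c_1,\dots,c_k$ such that $c_i$ has effect $v_i$, has $v_{i-1}$ as a cause, and has no cause among $v_i,\dots,v_k$. Segments of live paths are live.

**Lemma 4.** *In a reduced linear program, every edge is the first edge of a live path that ends in a target.*

*Proof.* For an edge $v_0\to v_1$, we use induction on the number of descendants of $v_1$. Let $c_1$ induce the edge. As $c_1$ is not idle, some directed path $v_1\to\dots\to v_m\in\mathbf T$ avoids its causes. Let $v_1,\dots,v_j$ be the initial segment in the strong component of $v_1$. For $2\le i\le j$, choose any clause $c_i$ inducing $v_{i-1}\to v_i$. By linearity, $v_{i-1}$ is its only cause in this component.

If $j=m$, we are done. Otherwise, continue from $v_j$ along a live path that starts with $v_j\to v_{j+1}$ and ends in a target. Such a path exists by induction. Its further nodes are not ancestors of $v_1$, so they are neither earlier nodes of the path nor causes of $c_1,\dots,c_j$. ∎

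**Lemma 5.** *Consider a proper program in which every variable on a directed cycle has a fact, and let $v_0\to\dots\to v_k$ be live. Then $v_k$ is strictly more probable when $v_0$ is set to true than when it is set to false. This remains valid if clauses of variables off the path have probability one.*

*Proof.* By monotonicity, it suffices to find one outcome of positive probability in which $v_0$ decides $v_k$. Switch on $c_1,\dots,c_k$, switch off all other clauses of $v_1,\dots,v_k$, and switch on all remaining clauses. If $v_0$ is set to false, then $v_1,\dots,v_k$ are false.

If $v_0$ is set to true, then all variables are true, by induction over the strong components. Indeed, a variable off the path has a fact or a clause whose causes lie in earlier components. The variables $v_i$ in the current component then follow in order, by liveness. ∎

The following lemma is the core of the argument. For the sake of its induction, we allow $A=B$.

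**Lemma 6.** *Consider a proper linear program that is reduced for $(A,B,\mathbf Z)$. Let $F$ contain all variables on cycles, and let each $v\in F$ have a selected fact of probability $1-r_v$. Fix all other probabilities in $(0,1)$. If a path of open edges joins $A$ and $B$, then $\det M_z$ is a non-zero polynomial in $(r_v)_{v\in F}$ for some $z$.*

*Proof.* We use induction on the number of variables. Fix an open path from $A$ to $B$. A *bridge* is an edge that lies on no cycle.

**Step 1: Cutting at bridges.** Suppose that the path contains a bridge $u\to v$ whose tail is incident to another edge. By symmetry, assume that the bridge points towards $B$. It is open, so $u\notin\mathbf Z$. Let $V_2$ be the set of nodes connected to $v$ once the bridge is removed, and let $V_1$ be the complement.

Form one program from the clauses of $V_1$, with query $(A,u,\mathbf Z\cap V_1)$. Form a second from the clauses of $V_2$ and a fact of probability $1/2$ for $u$, with query $(u,B,\mathbf Z\cap V_2)$. Both are reduced, because a directed path can leave $V_1$ only through $u$ and cannot leave $V_2$. Both inherit the other hypotheses and have fewer variables. By Lemma 2, their matrices satisfy

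$$M_{(z_1,z_2)}=2\,M^{1}_{z_1}M^{2}_{z_2},$$

and the induction hypothesis applies.

We may therefore assume that the tail of each bridge on the path has no other edge. Such a tail is $A$ or $B$, and we call it an *input*. The rest of the path lies in one connected component $K$ of the graph with all bridges removed. Put $K^+:=K\cup\{A,B\}$. If $|K|>1$, then every node of $K$ lies on a cycle, and we keep the $r_v$ with $v\in K$ as indeterminates. We set all other $r_v$ to $1/2$.

**Step 2: Choosing the observations.** Apart from the edges of the inputs, each edge between $K$ and its complement is a bridge whose far side contains neither $A$ nor $B$. We call that side a *branch*. Distinct branches are disjoint, so by Lemma 2 we can sum over them separately.

For a branch attached by an edge $u\to v$ with $v\in K$, choose all its observations to be true. Switching on all clauses makes every variable true, so $u$ holds with positive conditional probability. Up to a positive constant, the branch thus acts as an independent coin that is true with positive probability and occurs only in clauses of $v$. We also choose true observations in the parts of the graph not connected to $K$. These contribute a positive constant.

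Now consider a branch attached by an edge $v\to w$ with $v\in K$. Let $\ell_\zeta(x)$ be the probability that its observations take the value $\zeta$ when $v$ is set to $x$. By Lemma 4, the edge starts a live path, which must end in an observed node of the branch. By Lemma 5, the distributions $\ell_\bullet(0)$ and $\ell_\bullet(1)$ differ. So some $\zeta$ satisfies $\ell_\zeta(0)>\ell_\zeta(1)$. Every value that is possible for $x=0$ is also possible for $x=1$, since we can switch off the clauses with cause $v$. We therefore choose $\zeta$ with

$$\ell_\zeta(0)>\ell_\zeta(1)>0.$$

Finally, choose all observations in $K$ to be true. Let $X$ be the random least model of the clauses of $K^+$, with the coins in place of the outside causes. Up to a positive constant, $M_z$ equals

$$N(a,b):=\mathbb E\big[\mathbf 1(X_A=a,\ X_B=b)\,L(X)\big],\qquad L(x):=\prod_{v\in K^+:\ x_v=0}\lambda_v. \tag{1}$$

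Here $\lambda_v=0$ for $v\in\mathbf Z$. For other $v$, the number $\lambda_v$ is the product of the ratios $\ell_\zeta(0)/\ell_\zeta(1)$ over the branches into which $v$ points. So $\lambda_v>1$ if there is such a branch, and $\lambda_v=1$ otherwise.

If $A=B$, then $N$ is diagonal. Switching on all clauses shows $N(1,1)>0$. Switching off just the clauses of $A$ shows $N(0,0)>0$, since all other nodes of $K$ have facts. From now on, let $A\ne B$.

**Step 3: The case $K=\{v\}$.** Suppose first that there is one input, say $A$, so that $B=v$. The probability of $v$ increases strictly with $A$. The matrix $N$ arises from this non-singular transition matrix by positive scalings of rows and columns. Hence $\det N\neq0$.

Suppose next that both $A$ and $B$ are inputs. Here we choose the observations at and below $v$ anew, by the computation behind marginal weak transitivity [9]. Let $h_{ab}$ be the probability of $v$ given $A=a$ and $B=b$, averaged over the coins. Then $h_{11}>h_{01}$ and $h_{11}>h_{10}$. Put $d:=h_{00}+h_{11}-h_{01}-h_{10}$.

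Let $\zeta$ now range over the joint values of the observations in $\{v\}$ and in all branches into which $v$ points. Let $\ell_\zeta(x)$ be the probability of $\zeta$ when $v$ is set to $x$. As $v$ is an ancestor of a target, it is observed or points into a branch. So $\Delta_\zeta:=\ell_\zeta(1)-\ell_\zeta(0)$ is negative for some $\zeta$ and positive for some $\zeta'$. Up to a positive factor, the determinant for $\zeta$ is

$$\det\big(\ell_\zeta(0)+\Delta_\zeta h_{ab}\big)_{a,b}=\Delta_\zeta\big(\ell_\zeta(0)\,d+\Delta_\zeta\det h\big).$$

The vectors $(\ell_\zeta(0),\Delta_\zeta)$ and $(\ell_{\zeta'}(0),\Delta_{\zeta'})$ are linearly independent, because $\ell_\zeta(0)>0$ and $\ell_{\zeta'}(0)\ge0$. So if both determinants vanish, then $d=\det h=0$. This is impossible, since

$$h_{11}d-\det h=(h_{11}-h_{01})(h_{11}-h_{10})>0.$$

**Step 4: The case $|K|>1$.** Replace the clauses of each input $v$ by one fact of indeterminate probability $1-r_v$, and replace $\lambda_A$ and $\lambda_B$ by $2$. This only rescales rows and columns of $N$ by non-zero factors. Now every $v\in K^+$ has an indeterminate $r_v$, and setting $r_v=0$ makes $v$ surely true. The entries of (1) have degree at most one in each $r_v$.

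Suppose that $\det N=0$ identically. By unique factorization, $N(a,b)=\alpha_a\beta_b$ for polynomials $\alpha_a,\beta_b$. The non-zero polynomial $N(0,1)$ is divisible by $r_A$, whereas $N(1,1)$ equals $1$ at $r=0$. Hence $r_A$ divides $\alpha_0$, and by the degree bound it occurs in neither $\beta_b$. Likewise, $r_B$ occurs in neither $\alpha_a$.

Consider $\Phi:=\mathbb E\,L(X)=(\alpha_0+\alpha_1)(\beta_0+\beta_1)$. We have $\Phi(0)=1$, and no indeterminate occurs in both factors. So there is a partition of $K^+$ into two *sides* $K_1\ni A$ and $K_2\ni B$ with

$$\Phi(r_{K_1},r_{K_2})=\Phi(r_{K_1},0)\,\Phi(0,r_{K_2}). \tag{2}$$

We show that no open edge joins the two sides, which contradicts the existence of our path. Put $W:=\{v\in K^+:\lambda_v\ne1\}$. This set contains every target in $K^+$ and every node with an edge pointing out of $K^+$. By Lemma 4, every edge within $K^+$ therefore starts a live path

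$$v_0\to v_1\to\dots\to v_k\ \text{ in }K^+,\qquad v_1,\dots,v_{k-1}\notin W,\quad v_k\in W. \tag{3}$$

*Claim 1. If $v_0\notin W$ in a live path (3), then $v_0$ and $v_k$ lie on the same side.*

Set $r_v=0$ off the path. Then $\Phi=1+(\lambda_{v_k}-1)\Pr(X_{v_k}=0)$. This polynomial equals $1$ if $r_{v_k}=0$. It also depends on $r_{v_0}$: in the outcome used for Lemma 5, with the other clauses of $v_0$ switched off, the selected fact of $v_0$ decides $v_k$.

If $v_0$ and $v_k$ were on different sides, the factor in (2) belonging to the side of $v_0$ would be $1$. The other factor does not involve $r_{v_0}$. This proves the claim.

Applying Claim 1 to final segments shows that $v_1,\dots,v_k$ always lie on one side. In particular, no edge with its tail outside $W$ joins the sides.

*Claim 2. Every edge joining the sides has its tail in $\mathbf Z$.*

Otherwise, such an edge starts a path (3) with $u:=v_0\in W\setminus\mathbf Z$. Then $\lambda_u>1$, and $v_1,\dots,v_k$ lie on the side opposite to $u$. Put $w:=v_k$. By Claim 1, none of $v_1,\dots,v_{k-1}$ has an edge to $u$.

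Set $r_v=0$ off the path and $r_v=1/2$ on it. Let $p$ and $p+\varepsilon$ be the probabilities that $w$ is false when $u$ is set to true and to false, respectively. Let $q$ and $q+\delta$ be the probabilities that $u$ is false when $w$ is set to true and to false, respectively. Then $q>0$ and $\delta\ge0$, and Lemma 5 gives $\varepsilon>0$.

The response of $w$ to $u$ and the response of $u$ to $w$ are monotone functions that depend on disjoint clauses and coins. The pair $(X_u,X_w)$ is their least joint fixed point. Hence it takes the values $(0,0)$, $(1,0)$ and $(0,1)$ with the respective probabilities

$$(p+\varepsilon)(q+\delta),\qquad p\,(1-q-\delta),\qquad q\,(1-p-\varepsilon).$$

The right-hand side of (2) is $(1+p(\lambda_w-1))(1+q(\lambda_u-1))$. Subtracting it from $\Phi$ leaves

$$\varepsilon q\,\lambda_u(\lambda_w-1)+p\delta\,\lambda_w(\lambda_u-1)+\varepsilon\delta\,(\lambda_u\lambda_w-1).$$

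This is positive if $\lambda_w>1$ and negative if $\lambda_w=0$. These are the only possibilities for $w\in W$, so (2) fails. This proves the claim.

*Claim 3. No directed cycle meets both sides.*

Let $X^i$ be the least model of the clauses of $K_i$ when all nodes of the other side are set to true, and put $X':=(X^1,X^2)$. The two parts are independent, so the right-hand side of (2) is $\mathbb E\,L(X')$.

The restriction of $X$ to $K_i$ is the least model of the clauses of $K_i$ when the other side is read from $X$. Indeed, a smaller one would give a smaller model of the whole program. If $L(X)\neq0$, then all observed nodes are true in $X$, and Claim 2 yields $X=X'$. Thus $L(X)\le L(X')$ in every outcome.

Suppose that a directed cycle meets both sides. For each of its edges, switch on one clause inducing that edge. Switch off all other clauses of the nodes on the cycle, switch on all remaining clauses, and let all coins be true. This outcome has positive probability when all $r_v$ lie in $(0,1)$.

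In $X$, the whole cycle is false. By Claim 2 it contains an observed node, so $L(X)=0$. On the other hand, all nodes off the cycle are true by their facts. By linearity, each chosen clause has exactly one cause on the cycle. So in $X'$ truth propagates along the cycle from the edges that join the sides, and $L(X')=1$. Hence $\mathbb E\,L(X)<\mathbb E\,L(X')$, contradicting (2). This proves the claim.

By Claims 2 and 3, an edge joining the sides has its tail in $\mathbf Z$ and its ends in different strong components. So it is not open. ∎

*Proof of Theorem 2.* Consider a query on which Program 1 answers "dependent". By Lemma 3, the reduced program is linear, has the same matrices $M_z$, and retains the facts of its variables. It is also proper, since each variable either has a fact or had no clause with a recursive cause. So Lemma 6 provides a non-zero polynomial $\det M_z$ in the variables $r_v=1-t_v$. Let $f$ be the product of these polynomials over all such queries. Together with Proposition 1, this proves the first assertion.

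For the second assertion, we show that reducing a strictly linear program does not change whether $A$ and $B$ are σ-separated. Deleting clauses cannot create a σ-connecting path. By Lemma 1, it remains to show that $A$ and $B$ stay joined by open edges among the ancestors of the targets, if they were so joined at the start.

First delete the variables that are not ancestors of targets, along with their clauses. This is harmless. Any clause that is now idle has a recursive cause. So it has the form $v\leftarrow u$, where every directed path from $v$ to a target passes through $u$. Deleting it removes at most the edge $u\to v$, and we observe the following.

- No directed path ending in a target uses $u\to v$. So all variables remain ancestors of targets.
- A shortest directed path from $v$ to a target passes through $u$, and no node before $u$ is a target. So $v$ and $u$ remain joined by open edges.
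- Suppose that another edge with its tail in $\mathbf Z$ lies on a directed cycle. That cycle cannot use $u\to v$, as it would then lead from $v$ to a target without passing through $u$. So all other open edges remain open.

Repeating this argument for each deletion completes the proof. ∎

*Proof of Corollary 1.* The $k_v$ facts act like a single fact with $r_v=(1-s)^{k_v}$, and this number is uniformly distributed on $N$ distinct values. The answer of Program 1 does not depend on the $k_v$. By Proposition 1, only the answer "dependent" can be wrong, and then the non-zero polynomial from Lemma 6 must vanish. It has degree at most two in each $r_v$. By the Schwartz–Zippel bound [12], it vanishes with probability at most the sum of these degrees divided by $N$. The last statement follows because there are finitely many queries. ∎

*Proof of Theorem 3.* Suppose that a cycle has a segment $A\to D\to B$. Give every variable a single clause, with all its parents as causes. Let $\mathbf Z$ consist of $D$ and the colliders of the other path from $A$ to $B$ on the cycle. That path is d-connecting. However, if $D$ is true then $A$ is true, and if $D$ is false then $B$ is false. So $A$ and $B$ are independent given $\mathbf Z$ for all probabilities.

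Conversely, let all cycles be alternating. Then:

$$\text{no parent of a node }v\text{ is connected to a child of }v\text{ in }G-v. \tag{4}$$

Take a d-connected query and a shortest d-connecting path $P$. For each collider $C$ of $P$, choose a directed path $R_C$ from $C$ to $\mathbf Z$. Let $S$ be the set of nodes on all these paths. We show that the induced graph $G[S]$ is singly connected.

A chord of $P$ would close an alternating cycle. Taking the chord as a shortcut would therefore preserve the collider status of its ends, contradicting the choice of $P$. A chord of $R_C$ contradicts (4). Again by (4), the nodes of $R_C-C$ lie in a component of $G-C$ that does not meet $P-C$. In particular, each $R_C$ meets $P$ only in $C$. So every other path $R_{C'}$ avoids $C$ and is attached to $P-C$, and hence lies outside that component as well. Thus $G[S]$ is a tree.

Since $G[S]$ is connected, (4) also shows that no directed path leaves $S$ and returns to it. Assign probability $1/2$ to the clauses of $S$, probability $1$ to the clauses of the other ancestors of $S$, and probability $0$ to all remaining clauses. The ancestors outside $S$ are then surely true, and the non-ancestors are surely false. On $S$ we obtain a proper program with graph $G[S]$, in which $A$ and $B$ are d-connected given $\mathbf Z\cap S$.

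By Theorem 2 with $F=\emptyset$, some $\det M_z$ is non-zero at this assignment. It is therefore a non-zero polynomial in the clause probabilities, and it vanishes only on a null set. There are finitely many queries, and d-separated ones are independent by Proposition 1. ∎

*Proof of Theorem 4.* Take a formula in conjunctive normal form with $m$ non-empty disjunctions, none of which contains complementary literals. Two occurrences of literals *conflict* if they are complementary. The formula is satisfiable if and only if some conflict-free set of occurrences meets every disjunction. In both constructions, $A$ and $B$ will be dependent exactly in that case, whatever the probabilities.

*Restriction 1.* We encode the choice of occurrences in the observed values. Compare the hardness result of [14] for context-specific independence. Take variables $U_0,\dots,U_m$. For each occurrence $o$ in the $j$-th disjunction, add

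$$L_o\leftarrow U_{j-1},\qquad R_o\leftarrow U_j,\qquad Z_o\leftarrow L_o,R_o.$$

Put $X_0:=U_m$, and number the conflicting pairs $1,\dots,n$. For the $k$-th pair $\{o,o'\}$, add

$$X_k\leftarrow X_{k-1},Z_o,\qquad X_k\leftarrow X_{k-1},Z_{o'}.$$

Give every variable except the $Z_o$ a fact. Let $A:=U_0$ and $B:=X_n$, and observe all $Z_o$.

Then $M_z$ is a product of positive diagonal matrices, one matrix for each disjunction, and one transition matrix for each conflicting pair. The matrix for the $j$-th disjunction is the entrywise product, over its occurrences $o$, of the positive matrices

$$g_o(u,u'):=\pi(Z_o=z_o\mid U_{j-1}=u,\ U_j=u').$$

If $z_o=1$, then $g_o(u,u')=\varphi(u)\psi(u')$ with $\varphi,\psi$ positive and strictly increasing. So the cross ratio $g_o(0,0)g_o(1,1)/(g_o(0,1)g_o(1,0))$ is one. If $z_o=0$, then

$$\det g_o=-(\varphi(1)-\varphi(0))(\psi(1)-\psi(0))<0,$$

so the cross ratio is less than one. Cross ratios multiply under entrywise products. Hence the matrix for a disjunction is non-singular if and only if one of its occurrences has $z_o=0$.

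The matrix for a conflicting pair is non-singular if and only if one of its occurrences has $z_o=1$. So $\det M_z\ne0$ if and only if $\{o:z_o=0\}$ is conflict-free and meets every disjunction.

*Restriction 2.* We adapt the reduction for paths avoiding forbidden pairs [5]. Take variables $U_0,\dots,U_m$. For each occurrence $o$ in the $j$-th disjunction, add the clause $U_j\leftarrow Y_o$. Also add one clause with effect $Y_o$, whose causes are $U_{j-1}$ and all $Y_{o'}$ such that $o'$ conflicts with $o$ and lies in a later disjunction. Give every variable a fact, and let $A:=U_0$ and $B:=U_m$.

Since $A$ has no parents, monotonicity shows that $A$ and $B$ are dependent if and only if $A$ decides $B$ in some outcome. A conflict-free choice $o_1,\dots,o_m$ yields the live path

$$U_0\to Y_{o_1}\to U_1\to\dots\to Y_{o_m}\to U_m, \tag{5}$$

so Lemma 5 gives dependence.

Conversely, fix an outcome in which $A$ decides $B$, and compute the least model in stages with $A$ true. Every other variable decided by $A$ is first derived by a clause with a cause that is also decided by $A$ and is derived earlier. Tracing back from $B$ gives a directed path from $A$ to $B$ with strictly increasing stages.

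This path cannot step from a later occurrence to one in an earlier disjunction $j$, because it would then have to visit $U_j$ twice. So it has the form (5). Each $Y_{o_j}$ is derived by its only clause with causes, and hence after all later occurrences that conflict with it. As the stages increase along the path, $o_1,\dots,o_m$ is conflict-free. ∎
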